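# A Short Proof of Strong Duality and Regularization Effects for Adversarial Robust Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Gao, and Xie smooth the adversarial training objective by penalizing the adversary with a $\phi$-divergence. Their framework rests on a strong duality theorem, and its interpretation rests on a theorem that identifies three limiting regularizers. We give elementary proofs of both. For duality, we associate a straight line with each member of an explicit countable family of weight functions. Connectedness of the real line then yields two weights whose mixture is feasible and nearly optimal. The argument needs no infinite-dimensional duality, disintegration, interchangeability principle, or optimal multiplier. The three regularizers follow from the behavior of one function at a finite point, at infinity, and at the origin. The proofs also sharpen the error term in the variance regime and identify two boundary cases in which the original statements need correction.

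## 1. Introduction

Small perturbations of an input can change the prediction of a learned model. Adversarial training guards against this by replacing the loss $f(z)$ with its supremum over a norm ball $\mathbb B_\rho(z)$. That supremum is usually hard to compute. Wang, Gao, and Xie [17] therefore study the regularized risk

$$
\sup_{\mathbb P,\gamma}\left\{\mathbb E_{\mathbb P}[f]-\eta\,\mathbb D_\phi(\gamma,\gamma_0):\ \begin{array}{l}\gamma\text{ has marginals }\widehat{\mathbb P}\text{ and }\mathbb P,\\ \|z-\omega\|\le\rho\ \text{ for }\gamma\text{-a.e. }(z,\omega)\end{array}\right\}.\tag{Primal}
$$

Here $\widehat{\mathbb P}$ is the data distribution, $\rho,\eta>0$, and $\gamma_0(\mathrm dz,\mathrm d\omega)=\widehat{\mathbb P}(\mathrm dz)\nu_z(\mathrm d\omega)$, with $\nu_z$ uniform on $\mathbb B_\rho(z)$.

This paper reproves the two theorems that [17] designates as main results: strong duality (Theorem 1 there) and the regularization effects (Theorem 4 there). We do not treat its algorithms or generalization bounds. The simplifications are as follows.

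**Strong Dual Reformulation.** The proof in [17] disintegrates $\gamma$, exchanges a supremum with an expectation, and quotes a duality theorem for each inner problem. The difficulty lies in the last two steps. We replace both with one lemma: a fixed sequence of feasible densities attains the dual value, as a supremum, at every $z$. It then suffices to take the first good density at each $z$.

**Worst-case Distribution.** Optimality of the proposed density follows from the scalar Fenchel equality. Its joint measurability, which the density formula requires, follows from monotonicity.

**Regularization Effects.** The three regimes receive separate arguments in [17]. These use a convergence theorem for optimal values, a two-case study of dual minimizers, and a further application of Lagrangian duality. We use a Lipschitz bound, two explicit densities, and one scalar inequality.

### Related Work

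**Duality for Divergence Penalties.** For a single reference measure, the duality formula goes back to Ben-Tal and Teboulle [1, 2]. The version quoted in [17] is from Shapiro [16].

The closest recent work is by Černý, Ruf, and Schweizer [4], who allow unbounded random variables and also signed densities. They find an optimal multiplier and differentiate the dual objective there. When the multiplier lies on the boundary of the dual domain, a separate construction supplies the missing mass. Our argument needs none of these steps, and it handles the dependence on $z$ at the same time. For the easy case where $1$ is an endpoint of $\operatorname{dom}\phi$, we use the same monotone convergence argument as [4].

Principi and Maccheroni [13] prove a conditional formula through duality in random modules, for conditionally bounded losses and strictly convex superlinear $\phi$. Chen and Roth [5] treat conditional moment constraints by perturbation duality followed by an interchange step. Zhang, Yang, and Gao [18] give a short proof of Wasserstein duality under an interchangeability principle; see also [15, Theorem 14.60].

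**Elementary Minimax Arguments.** The individual devices we use are classical. Reduction to two functions and connectedness appear in elementary proofs of minimax theorems [9, 10]. Mixing two solutions to meet one constraint is the randomization of the Neyman–Pearson lemma [12], and it also appears in [4, 5, 7]. Our contribution is to apply these devices to a countable family that does not depend on $z$.

**Robustness and Regularization.** Gradient-norm regularization for Wasserstein models is developed in [6], and variance expansions for divergence models in [8, 11]. Our variance estimate uses the affine trial density of Blanchet and Shapiro [3, Proposition 4.1], as [17] does, together with an explicit scalar form of their upper bound. The initial linearization of the loss follows [17].

**Notations.** We write $\mathbb E_z$ for expectation under $\nu_z$, $\mathsf V_\rho$ for the volume of a ball of radius $\rho$, and $\|\cdot\|_*$ for the dual norm. We set $\Phi=\eta\phi$ and $\Phi^*(s)=\sup_t\{st-\Phi(t)\}$, with $\Phi^*(\infty)=\infty$. We use the conventions $0\cdot\infty=0$ and $\infty-\infty=-\infty$. Thus $\mathbb E[g]=\mathbb E[g^+]-\mathbb E[g^-]$ is defined for every measurable $g$. This expectation is monotone. It is additive if one summand is integrable, or if both have integrable negative parts.

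## 2. Strong Duality for Phi-Divergence Regularization

Let $f:\mathcal Z\to\mathbb R\cup\{\infty\}$ be measurable. Apart from the Lebesgue density in Theorem 1(II), this section allows any measurable space $\mathcal Z$ and any probability kernel with $\nu_z$ concentrated on $\mathbb B_\rho(z)$.

**Definition 1 ($\phi$-divergence).** Let $\phi:\mathbb R\to[0,\infty]$ be convex and lower semicontinuous, with $\phi(1)=0$ and $\phi=\infty$ on $(-\infty,0)$. Set $\mathbb D_\phi(\gamma,\gamma_0)=\mathbb E_{\gamma_0}[\phi(\mathrm d\gamma/\mathrm d\gamma_0)]$. Only couplings $\gamma\ll\gamma_0$ are considered.

For measurable $\xi:\mathcal Z\to[0,\infty)$, define its mass and value at $z$ by

$$
m_z(\xi)=\mathbb E_z[\xi],\qquad J_z(\xi)=\mathbb E_z[f\xi-\Phi(\xi)].
$$

Call a jointly measurable function $(z,\omega)\mapsto\zeta_z(\omega)\in[0,\infty)$ *admissible* if $m_z(\zeta_z)=1$ for all $z$. By Tonelli's theorem, the feasible couplings are exactly the measures $\zeta\gamma_0$ with $\zeta$ admissible. The primal and dual values are

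$$
v_{\rm P}=\sup_{\zeta\text{ admissible}}\mathbb E_{z\sim\widehat{\mathbb P}}[J_z(\zeta_z)],\qquad v_{\rm D}=\mathbb E_{z\sim\widehat{\mathbb P}}[\psi(z)],
$$

where

$$
\psi(z)=\inf_{\mu\in\mathbb R}\big\{\mu+\mathbb E_z[\Phi^*(f-\mu)]\big\}.
$$

The objective in $v_{\rm P}$ equals $\mathbb E_{\mathbb P}[f]-\eta\mathbb D_\phi(\gamma,\gamma_0)$ whenever the latter involves no $\infty-\infty$; see also Remark 2.

**Assumption 1.** Either $\phi$ is finite in a neighborhood of $1$, or $\psi<\infty$ holds $\widehat{\mathbb P}$-almost surely.

This assumption is absent from [17]. Example 1 shows that it cannot simply be dropped, and Remark 1 settles the cases it leaves out.

**Theorem 1 (Strong Duality).** *Let $\eta>0$.*

*(I) Under Assumption 1, $v_{\rm P}=v_{\rm D}$.*

*(II) Suppose that for $\widehat{\mathbb P}$-almost every $z$ there is $\mu_z\in\mathbb R$ such that $\zeta^*_z=(\Phi^*)'(f-\mu_z)$ is defined $\nu_z$-almost everywhere and $\mathbb E_z[\zeta_z^*]=1$. Then $\zeta^*$ has an admissible version, and this version attains $v_{\rm P}$. The resulting worst-case distribution has density*

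$$
\frac{\mathrm d\mathbb P_*}{\mathrm d\omega}(\omega)=\mathsf V_\rho^{-1}\,\mathbb E_{z\sim\widehat{\mathbb P}}\big[\mathbf 1\{\omega\in\mathbb B_\rho(z)\}\,\zeta_z^*(\omega)\big].
$$

The proof is in Appendix EC.1. Its idea is that each weight $\xi$ defines a line $\mu\mapsto J_z(\xi)+\mu(1-m_z(\xi))$, and countably many of these lines have the dual objective as their upper envelope. If the envelope stays above a level $c$, then a nondecreasing line and a nonincreasing line exceed $c$ at a common point. Their horizontal mixture corresponds to a weight of mass one and value above $c$.

### 2.1. Discussions

Nothing in this subsection is needed for the proofs. It compares Theorem 1 with the statement in [17].

**Example 1 (A Duality Gap).** Let $\phi=0$ on $[1,\infty)$ and $\phi=\infty$ elsewhere. Take $\mathcal Z=\mathbb R$, $\widehat{\mathbb P}=\delta_0$, $\rho=1$, and $f(\omega)=|\omega|^{-1/2}$ with $f(0)=0$. Only $\gamma_0$ has finite penalty, so $v_{\rm P}=2$. But $\Phi^*(s)=\infty$ for $s>0$, and $f$ is essentially unbounded. Hence $v_{\rm D}=\infty$.

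**Remark 1 (The Remaining Cases).** Suppose Assumption 1 fails, and that $v_{\rm D}$ and $\mathbb E_{\gamma_0}[f]$ are defined without $\infty-\infty$. Then $v_{\rm D}=\infty$. Since $1$ is an endpoint of $\operatorname{dom}\phi$, only $\gamma_0$ has finite penalty. Duality therefore holds exactly when $\mathbb E_{\gamma_0}[f]=\infty$.

This is automatic if $\operatorname{dom}\phi\subseteq[0,K]$ for some finite $K$. Indeed, $\Phi^*(s)\le Ks^+$, so $\psi(z)=\infty$ forces $\mathbb E_z[f^+]=\infty$. Thus a gap can occur only when $\operatorname{dom}\phi=[1,\infty)$.

**Remark 2 (Reading the Objective).** One may prefer to keep only couplings for which the divergence is finite and $\mathbb E_{\mathbb P}[f]$ exists in the usual sense. This does not change $v_{\rm P}$ if $\mathbb E_{\gamma_0}[f^-]<\infty$, and in particular if $f\ge0$. The verification is at the end of Appendix EC.1.

For arbitrary $f$, the loss and the penalty must be integrated together, as in $J_z$. To see this, take $\phi(t)=t\log t-t+1$ and $\eta=1$, so that $\psi(z)=\log\mathbb E_z[e^f]$. Let $\widehat{\mathbb P}$ put masses proportional to $k^{-2}$ at the centers of disjoint balls. Set $f=k$ on a fraction $e^{-k}$ of the $k$th ball and $f=-k$ on the rest of it. Then $0\le v_{\rm D}\le\log2$, whereas $\mathbb E_{\mathbb P}|f|=\infty$ for every feasible $\mathbb P$.

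## 3. Regularization Effects

Now let $\mathcal Z=\mathbb R^d$, and let $\beta$ be uniform on $\mathbb B_1(0)$. We compare the excess risk $\mathcal E=v_{\rm P}-\mathbb E_{\widehat{\mathbb P}}[f]$ with the three regularizers of [17]:

$$
\begin{aligned}
\mathcal R_1&=\rho\,\mathbb E_{z\sim\widehat{\mathbb P}}\Big[\inf_{\mu\in\mathbb R}\Big\{\mu+\tfrac1C\,\mathbb E_{b\sim\beta}\big[\phi^*\big(C(\nabla f(z)^{\mathrm T}b-\mu)\big)\big]\Big\}\Big],\\
\mathcal R_2&=\rho\,\mathbb E_{z\sim\widehat{\mathbb P}}\big[\|\nabla f(z)\|_*\big],\\
\mathcal R_3&=\frac{\rho^2}{2\eta\,\phi''(1)}\,\mathbb E_{z\sim\widehat{\mathbb P}}\big[\operatorname{Var}_{b\sim\beta}(\nabla f(z)^{\mathrm T}b)\big].
\end{aligned}
$$

**Assumption 2 (Smooth Loss).** The loss is differentiable, and $\|\nabla f(z)-\nabla f(z')\|_*\le S(z)\|z-z'\|$ for all $z,z'$. The functions $f$, $S$, and $\|\nabla f\|_*$ are $\widehat{\mathbb P}$-integrable.

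The integrability conditions are left implicit in [17]. There, $\mathbb E_{\widehat{\mathbb P}}[f]$ enters the definition of $\mathcal E$, $\mathbb E_{\widehat{\mathbb P}}[S]$ is the constant in the linearization error, and the gradient moments enter the regularizers. All moment conditions in this section hold automatically for an empirical distribution.

**Theorem 2 (Regularization Effects).** *Let Assumption 2 hold, and let $\rho,\eta\to0$.*

*(I) If $\rho/\eta\to C\in(0,\infty)$, then $\mathcal E=\mathcal R_1+o(\rho)$.*

*(II) Suppose $\rho/\eta\to\infty$ and $\phi$ is finite on $[1,\infty)$. With $a=\inf\operatorname{dom}\phi$,*

$$\mathcal E=(1-a)\mathcal R_2+o(\rho).$$

*In particular, $\mathcal E=\mathcal R_2+o(\rho)$ if $\phi$ is finite on $(0,\infty)$.*

*(III) Suppose $\rho/\eta\to0$, $\phi$ is twice continuously differentiable near $1$ with $\phi''(1)>0$, and $\mathbb E_{\widehat{\mathbb P}}\|\nabla f\|_*^2<\infty$. Then*

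$$\mathcal E=\mathcal R_3+o(\rho^2/\eta).$$

*In particular, $\mathcal E=\mathcal R_3+o(\rho)$.*

The proof is in Appendix EC.2. It reduces all three statements to properties of the function

$$
H(y)=\sup\big\{\mathbb E_{b\sim\beta}[\xi(b)\,y^{\mathrm T}b-\phi(\xi(b))]:\ \xi\ge0,\ \mathbb E_\beta[\xi]=1\big\},\qquad y\in\mathbb R^d.
$$

**Case 1: $\rho/\eta\to C$.** This regime is the continuity of $H$.

**Case 2: $\rho/\eta\to\infty$.** This regime is the growth of $H$ at infinity. The hypothesis in [17] is that either $\lim_{t\to\infty}\phi(t)/t<\infty$, or this limit is infinite and $\operatorname{dom}\phi=[0,\infty)$. Both alternatives make $\phi$ finite on $[1,\infty)$, so part (II) covers both.

The first alternative does not force $a=0$. An example is $\phi(t)=|t-1|$ restricted to $t\ge1/2$. Unless $\nabla f=0$ almost surely, part (II) shows that the conclusion stated in [17] holds exactly when $a=0$.

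**Case 3: $\rho/\eta\to0$.** This regime is the quadratic behavior of $H$ at the origin. Here $\mathcal R_3$ is itself $o(\rho)$, so an $o(\rho)$ error does not determine its coefficient. The error term in part (III) does.

## 4. Conclusion

Strong duality for the regularized adversarial risk reduces to a statement about countably many lines in the plane. Connectedness closes the duality gap, and countability lets us pass from a single data point to an arbitrary data distribution. After linearization, the three regularization effects follow from elementary bounds on one function.

## References

1. A. Ben-Tal and M. Teboulle. Penalty functions and duality in stochastic programming via $\phi$-divergence functionals. *Mathematics of Operations Research* 12, 1987.
2. A. Ben-Tal and M. Teboulle. An old-new concept of convex risk measures: The optimized certainty equivalent. *Mathematical Finance* 17, 2007.
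3. J. Blanchet and A. Shapiro. Statistical limit theorems in distributionally robust optimization. arXiv:2303.14867, 2023.
4. A. Černý, J. Ruf, and M. Schweizer. Cash-invariant hull representation of divergence preferences. arXiv:2607.03305, 2026.
5. L. L. Chen and J. Roth. Repair-based duality for distributionally robust optimization via conditional-moment optimal transport. arXiv:2603.20503, 2026.
6. R. Gao, X. Chen, and A. J. Kleywegt. Wasserstein distributionally robust optimization and variation regularization. *Operations Research* 72, 2024.
7. R. Gao and A. J. Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. *Mathematics of Operations Research* 48, 2023.
8. J. Gotoh, M. J. Kim, and A. E. B. Lim. Robust empirical optimization is almost the same as mean–variance optimization. *Operations Research Letters* 46, 2018.
9. H. Kneser. Sur un théorème fondamental de la théorie des jeux. *Comptes Rendus de l'Académie des Sciences* 234, 1952.
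10. H. Komiya. Elementary proof for Sion's minimax theorem. *Kodai Mathematical Journal* 11, 1988.
11. H. Lam. Robust sensitivity analysis for stochastic systems. *Mathematics of Operations Research* 41, 2016.
12. E. L. Lehmann and J. P. Romano. *Testing Statistical Hypotheses*, 3rd ed. Springer, 2005.
13. G. Principi and F. Maccheroni. Conditional divergence risk measures. arXiv:2211.04592, 2022.
14. R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
15. R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.
16. A. Shapiro. Distributionally robust stochastic programming. *SIAM Journal on Optimization* 27, 2017.
17. J. Wang, R. Gao, and Y. Xie. Regularization for adversarial robust learning. arXiv:2408.09672, 2024.
18. L. Zhang, J. Yang, and R. Gao. A simple and general duality proof for Wasserstein distributionally robust optimization. arXiv:2205.00362, 2022.

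---

# Supplementary Material

## EC.1. Proofs for Section 2

If $m_z(\xi)=1$, then integrating $f\xi-\Phi(\xi)\le\mu\xi+\Phi^*(f-\mu)$ and minimizing over $\mu$ gives weak duality:

$$
J_z(\xi)\le\psi(z).\tag{EC.1}
$$

**Lemma EC.1.** *If $\phi$ is finite near $1$, there are admissible $\zeta^1,\zeta^2,\dots$ such that $\psi(z)=\sup_kJ_z(\zeta^k_z)$ for every $z$.*

*Proof.* **Step 1: The family.** For integers $n\ge2$ and $s\in\mathbb R$, let

$$G_n(s)=\max_{0\le t\le n}\{st-\Phi(t)\},$$

and let $t_n(s)$ be the largest maximizer. Put $G_n(\infty)=\infty$ and $t_n(\infty)=1$. Adding the optimality inequalities at two values of $s$ shows that $t_n$ is nondecreasing on $\mathbb R$, hence measurable.

Each $G_n$ is nondecreasing, and $G_n\uparrow\Phi^*$. Also, $G_n$ and $\Phi^*$ have the same negative part. Indeed, both are nonnegative for $s\ge0$, and for $s\le0$ no $t>1$ does better than $t=1$.

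Consider the countable family of bounded functions

$$
\Xi=\{t_n(f-q):\ n\ge2,\ q\in\mathbb Q\}.
$$

Each ordered pair $\xi,\xi'\in\Xi$ defines an admissible $\zeta$ as follows. If $m_z(\xi)\le1\le m_z(\xi')$, let $\zeta_z$ be the convex combination of $\xi$ and $\xi'$ with mass one, taking $\xi$ if both masses equal one. Otherwise let $\zeta_z=1$. The mixing weight is a measurable function of the two masses, so $\zeta$ is jointly measurable. List these functions as $\zeta^1,\zeta^2,\dots$.

Fix $z$ and a real number $c<\psi(z)$. By (EC.1), it suffices to find $k$ with $J_z(\zeta_z^k)>c$.

**Step 2: The lines.** For $\xi=t_n(f-q)$, define

$$
\ell_\xi(\mu)=J_z(\xi)+\mu\big(1-m_z(\xi)\big)=\mu+\mathbb E_z[G_n(f-q)]-(\mu-q)\,m_z(\xi).
$$

Since $\psi(z)>-\infty$, the common negative part of $\Phi^*(f-\mu)$ and $G_n(f-\mu)$ is integrable for every $\mu$. So $J_z(\xi)>-\infty$, and $\ell_\xi$ is either real affine or identically $+\infty$. Hence the sets

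$$
U_-=\bigcup_{\xi\in\Xi:\,m_z(\xi)\le1}\{\ell_\xi>c\},\qquad U_+=\bigcup_{\xi\in\Xi:\,m_z(\xi)\ge1}\{\ell_\xi>c\}
$$

are open.

*They cover $\mathbb R$.* Given $\mu$, choose a rational $q_n\in[\mu-n^{-2},\mu]$ and let $\xi_n=t_n(f-q_n)$. Since $m_z(\xi_n)\le n$, monotone convergence gives

$$
\ell_{\xi_n}(\mu)\ \ge\ \mu+\mathbb E_z[G_n(f-\mu)]-\tfrac1n\ \longrightarrow\ \mu+\mathbb E_z[\Phi^*(f-\mu)]>c.
$$

*Neither is empty.* This is clear if $f=\infty$ holds $\nu_z$-almost surely, since then every $\xi$ has mass one and $\ell_\xi\equiv\infty$. Otherwise choose $\delta\in(0,1)$ with $\Phi(1\pm\delta)<\infty$. Optimality of $t_2(s)$ and $\Phi\ge0$ give

$$s\big(t_2(s)-(1\pm\delta)\big)\ge-\Phi(1\pm\delta).$$

Thus $\lim_{s\to-\infty}t_2(s)\le1-\delta$ and $\lim_{s\to\infty}t_2(s)\ge1+\delta$. By bounded convergence, $t_2(f-q)$ has mass below one for large $q$, and above one for very negative $q$. Each of the corresponding lines is nonconstant or identically $+\infty$, so it exceeds $c$ somewhere.

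**Step 3: The mixture.** Since $\mathbb R$ is connected, there is $\mu\in U_-\cap U_+$. So some $\xi,\xi'\in\Xi$ satisfy $m_z(\xi)\le1\le m_z(\xi')$ and $\ell_\xi(\mu),\ell_{\xi'}(\mu)>c$. Let $\zeta^k_z=\theta\xi+(1-\theta)\xi'$ be their mixture of mass one. By convexity of $\Phi$,

$$
J_z(\zeta_z^k)\ \ge\ \theta J_z(\xi)+(1-\theta)J_z(\xi')\ =\ \theta\ell_\xi(\mu)+(1-\theta)\ell_{\xi'}(\mu)\ >\ c.\qquad\square
$$

**Proof of Theorem 1(I).** First let $\phi$ be finite near $1$. Lemma EC.1 shows that $\psi$ is measurable, and (EC.1) gives $v_{\rm P}\le v_{\rm D}$. For $N\ge1$, let $k(z)$ be the first index with

$$J_z(\zeta_z^{k(z)})\ge\min\{\psi(z),N\}-1/N.$$

The function $k(\cdot)$ is measurable, so $(z,\omega)\mapsto\zeta_z^{k(z)}(\omega)$ is admissible. Therefore $v_{\rm P}\ge\mathbb E_{\widehat{\mathbb P}}[\min\{\psi,N\}]-1/N$. If $v_{\rm D}>-\infty$, the right side tends to $v_{\rm D}$ by monotone convergence. If $v_{\rm D}=-\infty$, there is nothing more to prove.

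Now let $1$ be an endpoint of $\operatorname{dom}\phi$, so that $\psi<\infty$ almost surely by Assumption 1. Consider

$$
g_\mu=\mu+\Phi^*(f-\mu)=\sup_{t\in\operatorname{dom}\phi}\{tf-\Phi(t)+\mu(1-t)\}\ \ge\ f.
$$

If $\operatorname{dom}\phi\subseteq[1,\infty)$, then $g_\mu$ is nonincreasing in $\mu$ and equals $f$ where $f\le\mu$. If $\operatorname{dom}\phi\subseteq[0,1]$, it is nondecreasing in $\mu$ and equals $f$ where $f\ge\mu$. So $g_\mu\downarrow f$ as $\mu\to\infty$ or as $\mu\to-\infty$, respectively.

When $\psi(z)$ is finite, some $g_\mu$ is $\nu_z$-integrable, and monotone convergence gives $\psi(z)\le\mathbb E_z[f]=J_z(1)$. This inequality is trivial when $\psi(z)=-\infty$. Together with (EC.1), it shows that $\zeta=1$ is optimal and $v_{\rm P}=v_{\rm D}$. $\square$

**Proof of Theorem 1(II).** We first choose the multipliers measurably. Let $h$ be the left derivative of $\Phi^*$, set to $+\infty$ wherever $\Phi^*=\infty$. It is nonnegative and nondecreasing. Hence $M_z(q)=\mathbb E_z[h(f-q)]$ is nonincreasing in $q$ and measurable in $z$, with $M_z(\mu_z)=1$.

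If $M_z(q)=1$ for some rational $q$, replace $\mu_z$ by the first such $q$ in a fixed enumeration. The functions $h(f-q)$ and $h(f-\mu_z)$ are ordered and both have integral one, so they agree $\nu_z$-almost everywhere. If there is no such rational, then $\mu_z=\sup\{q\in\mathbb Q:M_z(q)>1\}$.

Thus $z\mapsto\mu_z$ is measurable off a $\widehat{\mathbb P}$-null set. The function $h(f(\omega)-\mu_z)$, reset to $1$ for $z$ in that set and wherever it is infinite, is an admissible version of $\zeta^*$.

We now use the scalar Fenchel equality [14, Theorem 23.5]: if $\Phi$ is proper, convex, and lower semicontinuous, and $t\in\partial\Phi^*(s)$, then $st-\Phi(t)=\Phi^*(s)$. For every admissible $\zeta$ and almost every $z$, this equality and (EC.1) give

$$
J_z(\zeta^*_z)=\mu_z+\mathbb E_z[\Phi^*(f-\mu_z)]\ge\psi(z)\ge J_z(\zeta_z).
$$

So $\zeta^*$ is optimal. By Tonelli's theorem, the second marginal of $\zeta^*\gamma_0$ has the stated density. $\square$

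**Verification of Remark 2.** Assume $\mathbb E_{\gamma_0}[f^-]<\infty$. If $\mathbb E_{\gamma_0}[f]=\infty$, or if $1$ is an endpoint of $\operatorname{dom}\phi$, then $\gamma_0$ is optimal. Otherwise $f$ is $\gamma_0$-integrable and Lemma EC.1 applies. For $\xi=t_n(f-q)$, comparison with $t=1$ gives

$$\Phi(\xi)\le(f-q)(\xi-1)\le n|f-q|.$$

At each $z$, choose the best of $1,\zeta^1_z,\dots,\zeta^N_z$. The resulting density is bounded, so it has integrable loss, and the last display shows that it has finite divergence. Its objective increases to $v_{\rm D}=v_{\rm P}$ by monotone convergence. $\square$

## EC.2. Proofs for Section 3

**Lemma EC.2.** *The function $H$ has the following properties.*

*(I) $0\le H(y)\le\|y\|_*$ and $|H(y)-H(y')|\le\|y-y'\|_*$.*

*(II) If $\phi$ is finite on $[1,\infty)$, then $H(cy)/c\to(1-a)\|y\|_*$ as $c\to\infty$.*

*(III) If $\phi(1+u)=\kappa u^2/2+o(u^2)$ as $u\to0$, with $\kappa>0$, then*

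$$H(cy)/c^2\to\operatorname{Var}_{b\sim\beta}(y^{\mathrm T}b)/(2\kappa)\quad\text{as }c\downarrow0.$$

*Moreover, $H(y)\le K\|y\|_*^2$ for some constant $K$ and all $y$.*

*Proof.* Write $X(b)=y^{\mathrm T}b$. Then $|X|\le\|y\|_*$, and $\mathbb E_\beta[X]=0$ by symmetry.

(I) Take $\xi=1$ for the lower bound, and use $\phi\ge0$ for the upper bound. Replacing $y$ by $y'$ changes the objective of any density by at most $\|y-y'\|_*$.

(II) A density with finite penalty satisfies $\xi\ge a$ almost surely, so

$$\mathbb E_\beta[X\xi]=\mathbb E_\beta[X(\xi-a)]\le(1-a)\|y\|_*.$$

This gives the upper bound. For the lower bound, take $r<\|y\|_*$ and $t\in[0,1]\cap\operatorname{dom}\phi$. The set $A=\{X>r\}$ has positive measure. The density $\xi=t+(1-t)\mathbf 1_A/\beta(A)$ takes at most two values, both in $\operatorname{dom}\phi$, so its penalty is finite. It gives

$$
H(cy)/c\ \ge\ (1-t)r-\mathbb E_\beta[\phi(\xi)]/c.
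$$

Let $c\to\infty$, then $r\uparrow\|y\|_*$ and $t\to a$.

(III) Fix $\varepsilon\in(0,\kappa)$ and put $\kappa_\pm=\kappa\pm\varepsilon$. Choose $\delta\in(0,1)$ such that

$$\kappa_-u^2/2\le\phi(1+u)\le\kappa_+u^2/2\qquad\text{for }|u|\le\delta.$$

Convexity then gives $\phi(1+u)\ge\kappa_-\delta|u|/2$ for $|u|>\delta$. If $\|y\|_*\le\kappa_-\delta/2$, the two lower bounds imply

$$
Xu-\phi(1+u)\le X^2/(2\kappa_-)\qquad\text{for all }u\in\mathbb R.
$$

Substituting $u=\xi-1$ and integrating bounds $H(y)$ from above. The density $\xi=1+X/\kappa_+$ bounds it from below. Together,

$$
\frac{\mathbb E_\beta[X^2]}{2\kappa_+}\le H(y)\le\frac{\mathbb E_\beta[X^2]}{2\kappa_-}\qquad\text{whenever }\|y\|_*\le\kappa_-\delta/2.
$$

Since $\varepsilon$ is arbitrary, the limit follows. The bound $H(y)\le K\|y\|_*^2$ follows from this display near the origin and from (I) elsewhere. $\square$

**Proof of Theorem 2.** For bounded measurable $X$ on $\mathbb B_1(0)$, Theorem 1(I) with $\widehat{\mathbb P}=\delta_0$ and $\rho=\eta=1$ gives

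$$
T(X):=\sup_{\xi\ge0,\ \mathbb E_\beta[\xi]=1}\mathbb E_\beta[X\xi-\phi(\xi)]=\inf_{\mu\in\mathbb R}\big\{\mu+\mathbb E_\beta[\phi^*(X-\mu)]\big\}.\tag{EC.2}
$$

Assumption 1 holds here because the dual objective is finite at $\mu=\sup X$. It also holds for $f$, which is bounded on each ball. Therefore $\mathcal E=\mathbb E_{\widehat{\mathbb P}}[\psi-f]$. Rescaling $\mu$ in (EC.2) gives

$$
\psi(z)=\eta\,T\big(f(z+\rho\,\cdot)/\eta\big),\qquad\mathcal R_1=\rho\,\mathbb E_{\widehat{\mathbb P}}[H(C\nabla f)/C].
$$

The functional $T$ is monotone, and $T(X+r)=T(X)+r$ for constants $r$. By Assumption 2,

$$|f(z+\rho b)-f(z)-\rho\nabla f(z)^{\mathrm T}b|\le S(z)\rho^2/2\qquad\text{for }\|b\|\le1.$$

With $c=\rho/\eta$, these facts yield

$$
\big|\mathcal E-\eta\,\mathbb E_{\widehat{\mathbb P}}[H(c\nabla f)]\big|\le\tfrac12\rho^2\,\mathbb E_{\widehat{\mathbb P}}[S].\tag{EC.3}
$$

For parts (I) and (II), divide (EC.3) by $\rho$:

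$$
\mathcal E/\rho=\mathbb E_{\widehat{\mathbb P}}[H(c\nabla f)/c]+O(\rho).
$$

By Lemma EC.2, the integrand lies between $0$ and $\|\nabla f\|_*$. It tends to $H(C\nabla f)/C$ as $c\to C$, and to $(1-a)\|\nabla f\|_*$ as $c\to\infty$. Dominated convergence proves both parts.

For part (III), $\phi'(1)=0$ because $1$ minimizes $\phi$. So Lemma EC.2(III) applies with $\kappa=\phi''(1)$. Divide (EC.3) by $\rho^2/\eta=\eta c^2$:

$$
\frac{\mathcal E}{\rho^2/\eta}=\mathbb E_{\widehat{\mathbb P}}[H(c\nabla f)/c^2]+O(\eta).
$$

The integrand lies between $0$ and $K\|\nabla f\|_*^2$, and it tends to $\operatorname{Var}_{b\sim\beta}(\nabla f^{\mathrm T}b)/(2\kappa)$ as $c\to0$. Since $\eta\to0$, dominated convergence gives $\mathcal E=\mathcal R_3+o(\rho^2/\eta)$. $\square$
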